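# The Statistical Price of Sign Constraints in SVM-Pairwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM-Pairwise represents an input by its similarities to the training examples and fits a linear SVM to that representation. Kato, Kobayashi and Sano proposed forcing each weight to have the sign of the corresponding training label, and showed that such constraints do not slow down optimization. We ask whether they slow down learning, and we determine the worst-case rates with and without them, up to absolute constants. For a Mercer similarity and $n$ examples, the excess risk over the similarity predictors of norm $A$ is $\sqrt{A/n}$ without the constraints and $(A^2/n)^{1/3}$ with them. If the similarity is only within $\delta$ of a Mercer kernel, the unconstrained method still converges, whereas the constrained method has an error floor of exact order $A\sqrt\delta$. The lower bounds hold for the classification error, and for all regularization parameters simultaneously. Against a ball of the reproducing kernel Hilbert space, in contrast, the two methods have the same rate. Finally, for a symmetric similarity, the constrained method is consistent if and only if the similarity is positive semidefinite.

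## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be examples with labels $y_i\in\{\pm1\}$, and let $K$ be a similarity function. In its linear form, the SVM-Pairwise method (Liao and Noble, 2003) solves

$$
\min_{w\in\mathbb R^n}\;P_\lambda(w):=\frac\lambda2\|w\|_n^2+\frac1n\sum_{i=1}^n\bigl(1-y_if_w(x_i)\bigr)_+ ,
\tag{1}
$$

where

$$
f_w:=\frac1n\sum_{j=1}^n w_jK(\cdot,x_j),\qquad \|w\|_n^2:=\frac1n\sum_{j=1}^n w_j^2 .
$$

The factors $1/n$ in these two definitions only rescale $w$ and $\lambda$. Kato et al. (2017) restrict (1) to the cone

$$
\mathcal S:=\{w\in\mathbb R^n \mid y_jw_j\ge0\text{ for all }j\},
\tag{2}
$$

so that resemblance to an example can only count in favour of its label.

Kato et al. proved that Pegasos and SDCA keep their convergence guarantees under sign constraints. They also found that (2) improves protein function prediction. Tajima et al. (2021) gave a Frank–Wolfe algorithm and further experiments. Both analyses concern the optimization error on a fixed sample, and leave open what (2) does to the risk.

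The statistical theory of sign constraints usually assumes a fixed sign pattern that a true parameter satisfies (Meinshausen, 2013; Slawski and Hein, 2013; Koike and Tanoue, 2017). It does not cover (2), where the features and the signs both come from the sample. Penalties on expansion coefficients have been studied without constraints, notably for the square loss (Sun and Wu, 2011; Guo and Shi, 2019).

The closest earlier work is the theory of good similarity functions (Srebro, 2007; Balcan et al., 2008), whose predictors also have label-signed weights. It shows that a kernel predictor of norm $A$ can be matched within hinge loss $\epsilon$ by weights of size $O(A^2/\epsilon)$, and that the squaring of $A$ is unavoidable. Wu and Zhou (2005) used a similar passage through the kernel SVM to analyze the linear programming SVM. Combined with the usual norm-based generalization bound, this route gives a sample size of order $A^4/\epsilon^4$ in the noisy case. Its lower bounds concern margins. They neither bound the risk of (1) nor compare (1) with its constrained version.

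This paper makes that comparison. Its contributions are the following.

- For Mercer similarities, competing within $\epsilon$ with the similarity predictors of norm $A$ takes $\Theta(A/\epsilon^2)$ examples without the constraints and $\Theta(A^2/\epsilon^3)$ examples with them. There are no logarithmic gaps.
- We find the exact dependence of both rates on the distance $\delta$ from a Mercer kernel. Only the constrained method has an error floor.
- Against a ball of the reproducing kernel Hilbert space, both methods take $\Theta(A^2/\epsilon^3)$ examples.
- Every symmetric similarity that is not positive semidefinite has a noise-free problem that the unconstrained method learns and on which the constrained method returns the zero function.

## 2 Problem Setting

The examples are drawn independently from a distribution $\rho$ on $\mathcal X\times\{\pm1\}$. For $\lambda>0$, let $f^{\rm un}_\lambda$ and $f^{\rm sc}_\lambda$ be the predictors that minimize $P_\lambda$ over $\mathbb R^n$ and over $\mathcal S$, respectively. The letter $M\in\{{\rm un},{\rm sc}\}$ denotes either method.

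> **Assumption 2.1.** The similarity $K$ is measurable and *$\delta$-Mercer* for some $\delta\in[0,1]$. That is, there is a measurable map $\varphi$ into a separable Hilbert space $\mathcal H$ such that, for all $x,x'$,
> $$\|\varphi(x)\|\le1,\qquad |K(x,x')-\langle\varphi(x),\varphi(x')\rangle|\le\delta .$$

The case $\delta=0$ is that of Mercer kernels. Every measurable $K$ with $|K|\le1$, symmetric or not, is $1$-Mercer with $\varphi=0$.

Write $R(f):=\mathbb E(1-Yf(X))_+$ for the hinge risk and $R_n(f)$ for its empirical version. As is customary (Chen et al., 2004), a learned predictor is evaluated after clipping, $\bar f:=\max(-1,\min(1,f))$. Clipping does not change the predicted label and does not increase the loss.

Let $\operatorname{err}(f)$ be the classification error, with a fair coin used where $f=0$. Let $R^*$ and $\operatorname{err}^*$ be the infima over all measurable functions. Then (Zhang, 2004)

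$$
\operatorname{err}(f)-\operatorname{err}^*\le R(\bar f)-R^* .
\tag{3}
$$

The natural benchmark for (1) is the population version of the set $\{f_w\mid\|w\|_n\le A\}$:

$$
\mathcal F_A:=\bigl\{x\mapsto\mathbb E[K(x,X)h(X)]\;\bigm|\;\mathbb E\,h(X)^2\le A^2\bigr\}.
$$

The worst-case excess risk of method $M$ is

$$
\inf_{\lambda>0}\ \sup_{K,\rho}\Bigl(\mathbb E\,R(\bar f^M_\lambda)-\inf_{f\in\mathcal F_A}R(f)\Bigr),
\tag{4}
$$

where the supremum is over all input spaces, $\delta$-Mercer similarities and distributions. For $\delta=0$ we also consider the kernel ball $\mathcal H_A:=\{\langle v,\varphi(\cdot)\rangle\mid\|v\|\le A\}$, which contains $\mathcal F_A$. Table 1 collects the results.

**Table 1.** Order of the worst-case excess risk for $A\ge100$. Each entry is capped at $1$.

| Similarity | Benchmark | Unconstrained | Sign-constrained |
|---|---|---|---|
| Mercer | $\mathcal F_A$ | $\sqrt{A/n}$ | $(A^2/n)^{1/3}$ |
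| $\delta$-Mercer | $\mathcal F_A$ | $\sqrt{(A+\delta A^2)/n}$ | $(A^2/n)^{1/3}+A\sqrt\delta$ |
| Mercer | $\mathcal H_A$ | $(A^2/n)^{1/3}$ | $(A^2/n)^{1/3}$ |

## 3 Upper Bounds

Define

$$
\epsilon_{\rm un}:=\sqrt{\frac{A+\delta A^2}{n}},\qquad
\epsilon_{\rm sc}:=\Bigl(\frac{A^2}{n}\Bigr)^{1/3}+A\sqrt\delta .
$$

> **Theorem 1.** Let $A\ge1$ and let $K$ be $\delta$-Mercer. Take $\lambda=\epsilon_{\rm un}/A^2$ if $M={\rm un}$, and $\lambda=\epsilon_{\rm sc}^3/A^4$ if $M={\rm sc}$. Then, for every $\rho$ and $n$,
> $$\mathbb E\,R(\bar f^M_\lambda)-\inf_{f\in\mathcal F_A}R(f)\le700\min\{1,\epsilon_M\}.$$

The proof is in Subsection A.1. For $\delta=0$, the exponent $1/3$ comes from balancing two errors. Label-signed weights of norm $t$ approximate the benchmark within $A^2/t$. The clipped predictors of norm $t$ generalize within $\sqrt{t/n}$, which is smaller than the usual $t/\sqrt n$. This gain is what improves $A^4/\epsilon^4$ to $A^2/\epsilon^3$.

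The proof uses only the objective value of the solution. The theorem therefore also applies to the outputs of the algorithms of Kato et al., with their expected optimization error added.

## 4 Lower Bounds

Both rates are attained on finite problems where the benchmark contains a Bayes-optimal predictor. This remains true if an oracle that knows $\rho$ chooses $\lambda$ after seeing the sample.

> **Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $A\ge100$, $\delta\in[0,1]$ and $M\in\{{\rm un},{\rm sc}\}$. There are a finite set $\mathcal X$, a symmetric $\delta$-Mercer similarity $K$ with values in $[0,1]$, and a distribution $\rho$ such that $\min_{f\in\mathcal F_A}R(f)=R^*$ and
> $$\mathbb E\Bigl[\inf_{\lambda>0}\operatorname{err}(f^M_\lambda)\Bigr]-\operatorname{err}^*\ge c\min\{1,\epsilon_M\}.$$

The proof is in Subsection A.5. By (3), Theorems 1 and 2 determine (4) up to absolute constants.

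In the hard problem for the constrained method, the optimal predictor needs a certain feature direction. This direction is cheap to obtain from an example weighted against its label, but expensive to obtain from correctly signed weights. If $\lambda$ is large, the method does without it and misclassifies a rare point. If $\lambda$ is small enough to afford it, the method fits label noise elsewhere. Lowering one diagonal entry of $K$ by order $\delta$ removes even the expensive option, which produces the floor $A\sqrt\delta$.

## 5 The Kernel Benchmark

The gap between the two methods disappears when the benchmark is enlarged to the kernel ball.

> **Theorem 3.** Let $\delta=0$ and $M\in\{{\rm un},{\rm sc}\}$. For $A\ge1$ and $\lambda=1/(nA^2)$,
> $$\mathbb E\,R(\bar f^M_\lambda)-\inf_{f\in\mathcal H_A}R(f)\le700\min\{1,(A^2/n)^{1/3}\}.$$
> For $A\ge100$, the conclusion of Theorem 2 holds with $\mathcal H_A$ in place of $\mathcal F_A$ and $(A^2/n)^{1/3}$ in place of $\epsilon_M$.

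The proof is in Subsection A.9. Thus the unconstrained method gains when the target lies in the smaller class $\mathcal F_A$, and in the worst case the constraints remove all of this gain.

The exponent $1/3$ is not caused by the signs alone. The ordinary kernel SVM satisfies (2) automatically and has the classical rate $O(A/\sqrt n)$ against $\mathcal H_A$. The loss against $\mathcal F_A$ comes from combining (2) with the Euclidean penalty in (1).

## 6 Indefinite Similarities

An attraction of SVM-Pairwise is that it accepts similarities, such as alignment scores, that need not be positive semidefinite. Theorem 2 shows that some of these give the constrained method an error floor. In fact every symmetric one does.

Call method $M$ *consistent for $K$* if, for every $\rho$, there is a sequence $\lambda_n$ with

$$
\limsup_{n\to\infty}\mathbb E\,R(\bar f^M_{\lambda_n})\le\inf_{A>0}\ \inf_{f\in\mathcal F_A}R(f).
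$$

> **Theorem 4.** Let $\mathcal X$ be countable, and let $K$ be symmetric with $|K|\le1$. The unconstrained method is consistent for $K$. The sign-constrained method is consistent for $K$ if and only if $K$ is positive semidefinite.
>
> If $K$ is not positive semidefinite, there is a finitely supported $\rho$ such that some $\mathcal F_A$ contains a predictor of zero hinge risk, and yet
> $$\Pr\bigl(f^{\rm sc}_\lambda\equiv0\text{ for all }\lambda>0\bigr)\to1\qquad(n\to\infty).$$

The proof is in Subsection A.10.

## 7 Conclusions

Tying the weights of SVM-Pairwise to the training labels preserves the optimization guarantees but changes the learning rate. Against the method's own benchmark, the worst-case rate drops from $n^{-1/2}$ to $n^{-1/3}$. For symmetric similarities, positive semidefiniteness becomes necessary for consistency. Against the kernel ball, the constraints cost at most a constant factor. These are worst-case statements, and the hard distributions in Theorems 2 and 3 depend on $n$. They are compatible with the improvements observed on protein data.

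## A Proofs and Derivations

### A.1 Proof of Theorem 1

We use two lemmas, proved in Subsections A.2 and A.3. The first is the kernel-SVM argument of Wu and Zhou (2005) and Srebro (2007), with an offset $f_0$ added.

> **Lemma A.1.** For every sample, function $f_0$, vector $v\in\mathcal H$ and $t>0$, there is $u\in\mathcal S$ with $\max_j|u_j|\le t$ and
> $$R_n(f_0+f_u)\le R_n(f_0+\langle v,\varphi\rangle)+\frac{\|v\|^2}{2t}+\delta t .$$

> **Lemma A.2.** Let $\psi(r):=24(\sqrt{1+r}+\delta r)/\sqrt n$. Then
> $$\mathbb E\sup_{w\in\mathbb R^n}\bigl[R(\bar f_w)-R_n(\bar f_w)-\psi(\|w\|_n)\bigr]\le0 .$$

Put $\epsilon:=\epsilon_M$. Since $R(\bar f)\le2$, we may assume $\epsilon\le1$. Suppose that $t\ge1$ satisfies

$$
\sqrt{t/n}\le\epsilon,\qquad \delta t/\sqrt n\le\epsilon,\qquad\lambda=\epsilon/t^2 .
\tag{5}
$$

For $r=st$ with $s\ge0$ we then have

$$
\psi(r)-\frac\lambda2r^2\le\epsilon\Bigl(24+36s-\frac{s^2}2\Bigr)\le672\epsilon .
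$$

Lemma A.2 and the inequality $R_n(\bar f)\le R_n(f)$ give

$$
\mathbb E\,R(\bar f^M_\lambda)\le\mathbb E\min_wP_\lambda(w)+672\epsilon,
\tag{6}
$$

where the minimum is over the feasible set of method $M$. Fix $f=\mathbb E[K(\cdot,X)h(X)]$ with $\mathbb Eh(X)^2\le A^2$.

**The constrained method.** Take $t=A^2/\epsilon$. Since $A^2/n\le\epsilon^3$ and $\delta A^2\le\epsilon^2$, condition (5) holds and $\delta t\le\epsilon$. For $\|v\|\le A$, Lemma A.1 with $f_0=0$ gives $u\in\mathcal S$ with $P_\lambda(u)\le R_n(\langle v,\varphi\rangle)+2\epsilon$. Hence

$$
\mathbb E\,R(\bar f^{\rm sc}_\lambda)\le R(\langle v,\varphi\rangle)+674\epsilon .
\tag{7}
$$

The vector $v=\mathbb E[h(X)\varphi(X)]$ has $\|v\|\le A$ and $|f-\langle v,\varphi\rangle|\le\delta A\le\epsilon$. This proves the claim.

**The unconstrained method.** Condition (5) holds with $t=A$. Set

$$
f_0:=\frac1n\sum_jh(x_j)K(\cdot,x_j),\qquad
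v:=\mathbb E[h(X)\varphi(X)]-\frac1n\sum_jh(x_j)\varphi(x_j).
$$

Then $\mathbb E\|v\|^2\le A^2/n$. With $D(x,x'):=K(x,x')-\langle\varphi(x),\varphi(x')\rangle$, the remainder $e:=f-f_0-\langle v,\varphi\rangle$ is

$$
e(x)=\frac1n\sum_j\bigl(\mathbb E[h(X)D(x,X)]-h(x_j)D(x,x_j)\bigr).
$$

Evaluate this at $x=x_i$. Given $x_i$, the terms with $j\ne i$ are independent and centered, with variance at most $\delta^2A^2$. The term $j=i$ has expected absolute value at most $2\delta A$. Thus $\mathbb E|e(x_i)|\le3\delta A/\sqrt n\le3\epsilon$.

Apply Lemma A.1 with $t':=A/\sqrt{1+n\delta}$ to obtain $u$. Since $A/n\le\epsilon^2\le\epsilon$,

$$
\frac{\mathbb E\|v\|^2}{2t'}\le\frac A{2n}+\frac A2\sqrt{\frac\delta n}\le\epsilon,
\qquad \delta t'\le A\sqrt{\frac\delta n}\le\epsilon .
$$

The weights $w_j:=h(x_j)+u_j$ satisfy $f_w=f_0+f_u$ and $\mathbb E\|w\|_n^2\le4A^2$. Therefore $\mathbb EP_\lambda(w)\le R(f)+7\epsilon$, and (6) completes the proof. ∎

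### A.2 Proof of Lemma A.1

Let $\theta\in\mathcal H$ minimize $R_n(f_0+\langle\theta,\varphi\rangle)+\|\theta\|^2/(2t)$. The optimality condition gives $\theta=\frac tn\sum_j\beta_jy_j\varphi(x_j)$ with $\beta_j\in[0,1]$. Put $u_j:=t\beta_jy_j$. Then $u\in\mathcal S$, $|u_j|\le t$, and $|f_u-\langle\theta,\varphi\rangle|\le\delta t$ pointwise. The claim follows by comparing the objective at $\theta$ and at $v$, since the hinge loss is $1$-Lipschitz. ∎

### A.3 Proof of Lemma A.2

Let $\sigma\in\{\pm1\}^n$ be uniformly random. We use two standard facts (Boucheron et al., 2013).

- *Contraction.* For bounded $T\subset\mathbb R^n$, applying a $1$-Lipschitz function to each coordinate of the points of $T$ does not increase $\mathbb E\sup_{z\in T}\langle\sigma,z\rangle$.
- *Bounded differences.* If flipping one sign changes $U(\sigma)$ by at most $2b$, then $\operatorname{Var}U\le nb^2$ and $\mathbb Ee^{s(U-\mathbb EU)}\le e^{s^2nb^2/2}$ for all $s$.

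Subsection A.4 shows that, for matrices $Q=Q_1+Q_2$ with $n$ rows,

$$
\mathbb E\sup_{\|z\|\le1}\langle\sigma,\overline{Qz}\rangle\le4\bigl(\sqrt n\,\|Q_1\|_*\bigr)^{1/2}+\|Q_2\|_{\rm F}.
\tag{8}
$$

Here the bar clips each coordinate, and $\|\cdot\|_*$ is the nuclear norm.

The class of predictors depends on the sample, so we symmetrize over a doubled class, as in Cannon et al. (2002). Draw independent examples with indices $n+1,\dots,2n$. For $w\in\mathbb R^{2n}$, define $f_w$ and $\|w\|_n$ by sums over all $2n$ indices, keeping the factor $1/n$. The loss of $\bar f$ is $1-y\bar f(x)$. By Jensen's inequality, the expectation in the lemma is at most

$$
\mathbb E\sup_{w\in\mathbb R^{2n}}\Bigl[\frac1n\sum_{i=1}^n\bigl(y_i\bar f_w(x_i)-y_{n+i}\bar f_w(x_{n+i})\bigr)-\psi(\|w\|_n)\Bigr].
$$

Exchanging examples $i$ and $n+i$ preserves both the law of the sample and the family of pairs $(f_w,\|w\|_n)$. We may therefore multiply the $i$-th summand by $\sigma_i$. Splitting the supremum and absorbing the labels into the signs gives the upper bound

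$$
2\,\mathbb E\sup_{w\in\mathbb R^{2n}}\Bigl[\frac1n\sum_{i=1}^n\sigma_i\bar f_w(x_i)-\frac12\psi(\|w\|_n)\Bigr].
\tag{9}
$$

Condition on the $2n$ examples. For $r\in\{1,2,4,\dots\}$, let

$$
V_r:=\sup_{\|w\|_n\le r}\frac1n\sum_{i=1}^n\sigma_i\bar f_w(x_i).
$$

Apply (8) to the $n\times2n$ matrices

$$
Q=\frac r{\sqrt n}[K(x_i,x_j)],\qquad Q_1=\frac r{\sqrt n}[\langle\varphi(x_i),\varphi(x_j)\rangle].
$$

The matrix of inner products is a product of two operators with Hilbert–Schmidt norms at most $\sqrt n$ and $\sqrt{2n}$. Hence $\|Q_1\|_*\le r\sqrt{2n}$. Also $\|Q-Q_1\|_{\rm F}\le\delta r\sqrt{2n}$. It follows that

$$
\mathbb EV_r\le\frac{5\sqrt r+2\delta r}{\sqrt n}.
$$

Bounded differences gives $\operatorname{Var}V_r\le1/n$. Using $\xi-b\le\xi^2/(4b)$ with $b=\sqrt{r/n}$, we obtain

$$
\mathbb E\sup_r\bigl(V_r-\mathbb EV_r-\sqrt{r/n}\bigr)\le\sum_{r=1,2,4,\dots}\frac1{4\sqrt{rn}}\le\frac1{\sqrt n}.
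$$

For each $w$, some $r\in\{1,2,4,\dots\}$ satisfies $\|w\|_n\le r\le1+2\|w\|_n$. For this $r$,

$$
\frac{6\sqrt r+2\delta r+1}{\sqrt n}\le\frac12\psi(\|w\|_n).
$$

Hence (9) is nonpositive. ∎

### A.4 Derivation of (8)

We split the spectrum, as is usual for kernel classes (Mendelson, 2002), and cover its leading part. Put $d:=\|Q_1\|_*/\sqrt n$. Using the singular value decomposition, write $Q_1=Q'+Q''$, where $Q'$ carries the singular values $s_1,\dots,s_m$ that exceed $\sqrt n$. Then

$$
m\le d,\qquad\|Q''\|_{\rm F}^2\le\sqrt n\,\|Q_1\|_*=nd .
$$

The image $E$ of the unit ball under $Q'$ is an ellipsoid in an $m$-dimensional subspace $L$. It contains the ball of radius $\sqrt n$ in $L$. Let $N$ be a maximal $\sqrt n$-separated subset of $E$, with $N=\{0\}$ if $m=0$. The open balls in $L$ of radius $\sqrt n/2$ around the points of $N$ are disjoint and lie in $\frac32E$. Comparing volumes and using $\log u\le u/e$ gives

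$$
|N|\le\prod_{j=1}^m\frac{3s_j}{\sqrt n}\le e^{2d}.
$$

For $p\in N$, define

$$
Z_p:=\{z\mid\|z\|\le1,\ \|Q'z-p\|\le\sqrt n\},\qquad U_p:=\sup_{z\in Z_p}\langle\sigma,\overline{Qz}\rangle .
$$

The sets $Z_p$ cover the unit ball. Let $\Pi_L$ be the orthogonal projection onto $L$. By contraction and $\mathbb E\langle\sigma,p\rangle=0$,

$$
\begin{aligned}
\mathbb EU_p&\le\mathbb E\sup_{z\in Z_p}\langle\sigma,Qz-p\rangle\\
&\le\sqrt n\,\mathbb E\|\Pi_L\sigma\|+\|Q''\|_{\rm F}+\|Q_2\|_{\rm F}
\le2\sqrt{nd}+\|Q_2\|_{\rm F}.
\end{aligned}
$$

Because of the clipping, flipping one sign changes $U_p$ by at most $2$. The exponential bound for bounded differences therefore yields

$$
\mathbb E\max_{p\in N}(U_p-\mathbb EU_p)\le\sqrt{2n\log|N|}\le2\sqrt{nd}.
$$

Adding the two estimates proves (8). ∎

### A.5 Proof of Theorem 2

**Optimality conditions.** Let $\mathcal X$ be finite and $K$ symmetric. For $\beta\in[0,1]^n$, put $G:=\frac1n\sum_i\beta_iy_iK(\cdot,x_i)$. By the subgradient condition, $w$ is optimal if and only if there is such a $\beta$ with the following properties:

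- $\beta_i=1$ when $y_if_w(x_i)<1$, and $\beta_i=0$ when $y_if_w(x_i)>1$;
- for all $j$, $\lambda w_j=G(x_j)$ if $M={\rm un}$, and $\lambda w_j=y_j(y_jG(x_j))_+$ if $M={\rm sc}$.

Let $\nu_x^\pm$ be the empirical frequency of $(x,\pm1)$, and let $\nu_x:=\nu^+_x+\nu^-_x$. At the optimum, put

$$
c_x:=\frac1n\sum_{j:x_j=x}w_j,\qquad g_x:=\frac1n\sum_{i:x_i=x}\beta_iy_i\in[-\nu_x^-,\nu_x^+].
$$

Then $f^M_\lambda=\sum_xc_xK(\cdot,x)$ and $G=\sum_xg_xK(\cdot,x)$, and

$$
\lambda c_x=
\begin{cases}
\nu_xG(x)&\text{if }M={\rm un},\\
\nu^+_x(G(x))_+-\nu_x^-(-G(x))_+&\text{if }M={\rm sc}.
\end{cases}
\tag{10}
$$

In both cases a nonzero $c_x$ has the sign of $G(x)$.

**Label noise.** The following lemma is proved in Subsection A.6.

> **Lemma A.3.** There are absolute constants $\mu_0\ge4$ and $q\in(0,1)$ with the following property. Let $x$ have mass $\pi$ with $n\pi\ge\mu_0$, and let $\Pr(Y=1\mid x)=(1+\gamma)/2$ with $\gamma=(n\pi)^{-1/2}$. Then, with probability at least $q$, the point $x$ is *misleading*, meaning that
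> $$\nu^-_x-\nu_x^+\ge\pi\gamma\qquad\text{and}\qquad\nu_x^-\ge\pi/8 .$$

Set $\kappa:=q/500$ and $n_0:=\max\{(4\mu_0)^{3/2},\,4\cdot10^4/q\}$.

If $n<n_0$, take a single point with $K=1$ and $\Pr(Y=1)=3/4$. The optimal predictor $1$ belongs to $\mathcal F_1$. With probability at least $4^{-n_0}$ all labels are negative. Both methods then predict negatively for every $\lambda$, with excess error $1/2$. So we assume $n\ge n_0$ from now on.

**A family of problems.** The parameters are a number $B>0$, a number $0<\varepsilon\le\min\{1/100,B/2\}$, an integer $k\ge1$, a bias $\gamma\in[0,1]$, and a switch $\tau\in\{0,1\}$. Put $a:=1$ if $M={\rm sc}$ and $a:=0$ if $M={\rm un}$. Table 2 defines the points, with $e_1,e_2,\dots$ orthonormal.

**Table 2.** The hard problem.

| $x$ | $\varphi(x)$ | Mass | $\Pr(Y=1\mid x)$ | $f^*(x)$ |
|---|---|---|---|---|
| 1 | $e_1$ | $1/4$ | $5/8$ | $1$ |
| 2 | $(1-\varepsilon)e_1+\varepsilon e_2+\frac{2\varepsilon}Be_3$ | $1/32$ | $1$ | $1$ |
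| 3 | $e_2$ | $\kappa\varepsilon$ | $0$ | $-1$ |
| 4 | $e_2+e_4$ | $1/32$ | $1$ | $1$ |
| 5 | $e_4$ | $1/32$ | $1$ | $2$ |
| 6 | $ae_3+e_5$ | $1/32$ | $0$ | $-1-(1-a)B$ |
| 7 | $e_5$ | $1/32$ | $0$ | $-1-B$ |
| 8 | $e_6$ | $3/32-\kappa\varepsilon-\kappa/n$ | $1$ | $1$ |
| 9 | $e_3+e_4$ | $\kappa/n$ | $1$ | $B+2$ |
| $z_j$, $1\le j\le k$ | $e_6+e_{6+j}$ | $1/(2k)$ | $(1+\gamma)/2$ | $1$ |

Let $K(x,x'):=\langle\varphi(x),\varphi(x')\rangle$, except that

$$
K(2,2):=(1-\varepsilon)^2+\varepsilon^2+\tau(2\varepsilon/B)^2 .
$$

The similarity required by the theorem is $K/2$, with feature map $\varphi/\sqrt2$. It has values in $[0,1]$. It is $0$-Mercer if $\tau=1$ and $(2\varepsilon^2/B^2)$-Mercer if $\tau=0$. The predictor for $K/2$ at $\lambda$ equals the predictor for $K$ at $4\lambda$. We may therefore compute with $K$, provided that we represent the benchmark predictor with $\mathbb Eh^2\le A^2/4$.

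The last column of Table 2 lists $f^*:=\langle\theta^*,\varphi\rangle$ for

$$
\theta^*:=e_1-e_2+Be_3+2e_4-(B+1)e_5+e_6 .
$$

This predictor minimizes the conditional hinge risk at every point, so $R(f^*)=R^*$. Moreover,

$$
\theta^*=\varphi(1)-\varphi(4)+\varphi(8)+
\begin{cases}
3\varphi(5)+B\varphi(6)-(2B+1)\varphi(7)&\text{if }a=1,\\
(3-B)\varphi(5)-(B+1)\varphi(7)+B\varphi(9)&\text{if }a=0.
\end{cases}
$$

Let $h(x)$ be the coefficient of $\varphi(x)$ in this expansion, divided by the mass of $x$. Point 2 does not occur, so $f^*=\mathbb E[K(\cdot,X)h(X)]$ for both values of $\tau$. Every point that occurs, except point 9, has mass at least $1/32$. Hence

$$
\mathbb Eh^2\le
\begin{cases}
704B^2&\text{if }a=1\text{ and }B\ge1,\\
416+64B^2+B^2n/\kappa&\text{if }a=0.
\end{cases}
\tag{11}
$$

Let $\Omega$ be the event that $\nu_3\le\varepsilon/100$, that $\nu_9=0$, and that each $\nu_x^\pm$ with $x\in\{1,2,4,5,6,7,8\}$ is within $1/100$ of its mean. The inequalities of Markov and Chebyshev give

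$$
\Pr(\Omega^c)\le101\kappa+10^4/n\le q/2 .
$$

On $\Omega$ we have

$$
\nu_1^+>\nu_1^->\tfrac1{12},\qquad
\tfrac1{50}<\nu_x<\tfrac1{20}\quad(x=2,4,5,6,7),\qquad
\nu_8>\tfrac1{50}.
\tag{12}
$$

The next two lemmas treat large and small $\lambda$. They are proved in Subsections A.7 and A.8.

> **Lemma A.4.** On $\Omega$, we have $f^M_\lambda(3)>0$ in each of the following cases:
>
> (i) $\tau=0$ and $\lambda>0$;
>
> (ii) $\tau=1$, $B\ge1$ and $\lambda\ge100\varepsilon^3/B^4$.

> **Lemma A.5.** On $\Omega$, if $\lambda\le\gamma/(400k^2)$, then $f^M_\lambda(z_j)\le-1$ for every misleading $z_j$.

Up to a constant factor, each $\epsilon_M$ is the larger of two terms. It suffices to give one problem for each term.

**The term $(A^2/n)^{1/3}$ for $M={\rm sc}$.** Take

$$
\tau=1,\quad B=\min\Bigl\{\frac A{100},\sqrt{\frac n{n_0}}\Bigr\},\quad
k=\lceil(B^4n)^{1/3}\rceil,\quad\gamma=\sqrt{\frac{2k}n},\quad\varepsilon=\frac\gamma{100}.
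\tag{13}
$$

Then $B\ge1$, and (11) gives $\mathbb Eh^2\le A^2/4$. Also

$$
(B^2/n)^{1/3}\le\gamma\le2(B^2/n)^{1/3}\le\mu_0^{-1/2},
$$

so Lemma A.3 applies to each $z_j$. Since $k^2\gamma^2=2k^3/n\le16B^4$,

$$
\frac\gamma{400k^2}\ge\frac{\gamma^3}{6400B^4}\ge\frac{100\varepsilon^3}{B^4}.
$$

Thus Lemmas A.4 and A.5 together cover all $\lambda>0$.

Let $J$ be the number of misleading points $z_j$. On $\Omega$, every $\lambda$ has excess error at least

$$
\min\Bigl\{\kappa\varepsilon,\frac{\gamma J}{2k}\Bigr\}\ge\kappa\varepsilon\frac Jk .
$$

Finally, $\mathbb E[\mathbf 1_\Omega J/k]\ge q-\Pr(\Omega^c)\ge q/2$. The resulting lower bound $\kappa\varepsilon q/2$ is at least a constant times $\min\{1,(A^2/n)^{1/3}\}$.

**The terms involving $\delta>0$.** Take $\tau=0$, $k=1$, $\gamma=0$, and

$$
B=\begin{cases}A/100&\text{if }M={\rm sc},\\[2pt] \frac A4\sqrt{\kappa/n}&\text{if }M={\rm un},\end{cases}
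\qquad\varepsilon=\min\Bigl\{\frac1{100},\frac{B\sqrt\delta}2\Bigr\}.
$$

Then $K/2$ is $\delta$-Mercer. In both cases, (11) and $A\ge100$ give $\mathbb Eh^2\le A^2/4$. By Lemma A.4(i), point 3 is misclassified on $\Omega$ for every $\lambda$. This gives the lower bound $\kappa\varepsilon/2$. Its order is $\min\{1,A\sqrt\delta\}$ for $M={\rm sc}$ and $\min\{1,A\sqrt{\delta/n}\}$ for $M={\rm un}$.

**The term $\sqrt{A/n}$ for $M={\rm un}$.** Here a standard construction suffices. Take $k=\lfloor\min\{A,n/\mu_0\}\rfloor$ equally likely points, let $K$ be the identity matrix, and let $\Pr(Y=1\mid x)=(1+\gamma)/2$ with $\gamma=\sqrt{k/n}$. The optimal predictor $1$ lies in $\mathcal F_A$, with $h\equiv k$.

Suppose that a misleading point $x$ had $f^{\rm un}_\lambda(x)\ge0$. Then $G(x)=g_x\le\nu^+_x-\nu^-_x<0$, and so $f^{\rm un}_\lambda(x)=c_x<0$, a contradiction. Every misleading point is therefore misclassified for all $\lambda$. Lemma A.3 gives the lower bound $q\gamma$, which has order $\min\{1,\sqrt{A/n}\}$. ∎

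### A.6 Proof of Lemma A.3

Put $\mu:=n\pi\ge4$. The variable $n(\nu^+_x-\nu^-_x)$ is a sum of $n$ independent, identically distributed variables with values in $\{0,\pm1\}$. Its mean is $\sqrt\mu$ and its variance is at least $\mu/2$. The first condition asks it to be at most $-\sqrt\mu$, a threshold less than three standard deviations below the mean.

By the Berry–Esseen theorem, the distribution function of the standardized sum is within $O(\mu^{-1/2})$ of the standard normal distribution function $\Phi$. The first condition thus has probability at least $\Phi(-3)-O(\mu^{-1/2})$.

The variable $n\nu_x^-$ is binomial with mean at least $\mu/4$. By Chebyshev's inequality, the second condition fails with probability at most $16/\mu$. Take $q=\Phi(-3)/2$ and $\mu_0$ sufficiently large. ∎

### A.7 Proof of Lemma A.4

Write $f=f^M_\lambda$. On $\Omega$ we have $c_9=g_9=0$, so Table 2 gives

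$$
\begin{aligned}
f(1)&=c_1+(1-\varepsilon)c_2,\\
f(3)&=\varepsilon c_2+c_3+c_4,\\
f(4)&=f(3)+c_4+c_5,\\
f(2)&=(1-\varepsilon)f(1)+\varepsilon f(3)+\tfrac{2\varepsilon}B\,ac_6+\tau\bigl(\tfrac{2\varepsilon}B\bigr)^2c_2 .
\end{aligned}
\tag{14}
$$

The same identities hold with $(G,g)$ in place of $(f,c)$. The labels imply $g_2,g_4,g_5\ge0$ and $g_3,g_6\le0$. Also $ac_6\le0$, because either $a=0$ or the sign constraints apply. In both cases of the lemma, $K(2,2)\le1$.

**Step 1: $f(1)\le1$.** Suppose that $f(1)>1$. Then $g_1=-\nu_1^-$. By (12), $G(1)\le-\frac1{12}+\frac1{20}<0$, and

$$
\begin{aligned}
G(2)&=(1-\varepsilon)g_1+K(2,2)g_2+\varepsilon(g_3+g_4)+\tfrac{2\varepsilon}B\,ag_6\\
&\le-\frac{1-\varepsilon}{12}+\frac{1+\varepsilon}{20}<0 .
\end{aligned}
$$

By (10), $c_1\le0$ and $c_2\le0$. Thus $f(1)\le0$, a contradiction.

**Step 2: $f(2)<1+\varepsilon f(3)$.** In case (i), this follows from (14) and Step 1. In case (ii), it suffices to show that $c_2<B^2/(4\varepsilon)$.

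The similarity vanishes between $\{1,\dots,7\}$ and $\{8,z_1,\dots,z_k\}$, so the optimization problem splits into two independent blocks. On the first block, consider the weights that realize $c_1=c_5=1$ and $c_7=-1$, spread evenly over the examples $(1,+1)$, $(5,+1)$ and $(7,-1)$, with all other weights zero. These weights are feasible for both methods. Their squared norm is

$$
\frac1{\nu_1^+}+\frac1{\nu_5}+\frac1{\nu_7}\le150,
$$

and their loss on the block is $2\nu_1^-+\varepsilon\nu_2+\nu_3\le2\nu_1^-+\varepsilon$.

Since $\nu_1^+>\nu_1^-$, every predictor has loss at least $2\nu_1^-$ at point 1. The optimal weights on this block therefore have squared norm at most $150+2\varepsilon/\lambda$. By the Cauchy–Schwarz inequality,

$$
c_2^2\le150+\frac{2\varepsilon}\lambda\le(0.015+0.02)\frac{B^4}{\varepsilon^2}<\frac{B^4}{16\varepsilon^2}.
$$

**Step 3: $f(3)>0$.** Suppose that $f(3)\le0$. Step 2 gives $f(2)<1$, so $g_2=\nu_2$. Hence

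$$
G(4)\ge G(3)\ge\varepsilon\nu_2-\nu_3>0 .
$$

By (10), $c_3\ge0$ and $c_4>0$. The identity for $f(3)$ then forces $c_2<0$. For $M={\rm sc}$ this is impossible, since point 2 has only positive labels.

For $M={\rm un}$ we have $a=0$, and $c_2<0$ gives $G(2)<0$. The last identity in (14), applied to $G$, gives $G(1)<0$. Thus $c_1<0$ and $f(1)<0$. All positive examples at point 1 then have $\beta_i=1$, so

$$
G(1)\ge g_1\ge\nu_1^+-\nu_1^->0,
$$

a contradiction. ∎

### A.8 Proof of Lemma A.5

Write $f=f^M_\lambda$. Table 2 gives

$$
f(8)=c_8+\sum_jc_{z_j},\qquad f(z_j)=f(8)+c_{z_j},
$$

and the same identities hold for $(G,g)$.

**Step 1: $f(8)\le1$.** Suppose that $f(8)>1$, so that $g_8=0$. If $g_{z_j}>0$, then $f(z_j)\le1$. This gives $c_{z_j}<0$, and hence $G(8)<G(z_j)<0$. If no $g_{z_j}$ is positive, then $G(8)=\sum_jg_{z_j}\le0$. So $G(8)\le0$ in either case.

Consequently $G(z_j)\le0$ also for those $j$ with $g_{z_j}\le0$. By (10), all the coefficients $c_8,c_{z_1},\dots,c_{z_k}$ are nonpositive. Thus $f(8)\le0$, a contradiction.

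**Step 2: $G(8)\le150k\lambda$.** We may assume that $G(8)>0$. If $c_{z_j}<0$, then $G(z_j)<0$, so $g_{z_j}<0$ and hence $f(z_j)\ge-1$. With Step 1, this shows that $c_{z_j}\ge-2$ for every $j$. Therefore $c_8\le1+2k\le3k$, and $G(8)=\lambda c_8/\nu_8\le150k\lambda$.

**Step 3: misleading points.** Suppose that a misleading $z_j$ has $f(z_j)>-1$. All its negative examples have $\beta_i=1$, so

$$
g_{z_j}\le\nu^+_{z_j}-\nu^-_{z_j}\le-\frac\gamma{2k}.
$$

Step 1 gives $c_{z_j}>-2$. Since $\nu^-_{z_j}\ge1/(16k)$, equation (10) implies $G(z_j)>-32k\lambda$ for both methods. Thus

$$
\frac\gamma{2k}\le-g_{z_j}=G(8)-G(z_j)<182k\lambda,
$$

which contradicts $\lambda\le\gamma/(400k^2)$. ∎

### A.9 Proof of Theorem 3

For $\delta=0$ we have $\epsilon_{\rm sc}^3/A^4=1/(nA^2)$. The comparison vector used to prove (7) is feasible for both methods. So (7) holds for both, which gives the upper bound.

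For the lower bound, the one-point problem of Subsection A.5 handles $n<n_0$. For $n\ge n_0$, use Table 2 with the parameters (13). With respect to the feature map $\varphi/\sqrt2$, the predictor $f^*$ has weight vector $\sqrt2\,\theta^*$. Its norm is at most $\sqrt{24}\,B\le A$, so $f^*\in\mathcal H_A$ for either value of $a$. Lemmas A.4 and A.5 hold for both methods. The argument following (13) therefore gives the same lower bound for each. ∎

### A.10 Proof of Theorem 4

For the positive statements, apply Theorem 1 with $A=n^{1/4}$. Use $\delta=1$ for the unconstrained method. Use $\delta=0$ for the constrained method when $K$ is positive semidefinite. In each case $\epsilon_M\to0$ while $A\to\infty$.

For the converse we use a vector whose signs are reversed by the similarity matrix, as in the classical characterization of P-matrices (Gale and Nikaidô, 1965). Choose a minimal finite set $T\subset\mathcal X$ whose similarity matrix $Q$ is not positive semidefinite. All proper principal minors of $Q$ are nonnegative, so $\det Q<0$.

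Choose $v$ with $Qv=-\vartheta v$, where $\vartheta>0$ and $\|v\|_1=1$. Since $v^\top Qv<0$, minimality of $T$ implies that $v$ has no zero entry. Give each $x\in T$ the mass $|v_x|$ and the deterministic label $y_x:=\operatorname{sign}v_x$. Because $Q$ is invertible, some $\mathcal F_A$ contains a predictor equal to $y_x$ on $T$. This predictor has zero hinge risk.

At $w=0$ all $\beta_i$ equal $1$. By the law of large numbers, for every $x\in T$,

$$
y_xG(x)=y_x\sum_{x'\in T}K(x,x')\,\nu_{x'}y_{x'}\;\longrightarrow\;y_x(Qv)_x=-\vartheta|v_x|<0 .
$$

With probability tending to one, all these quantities are negative. On that event, $w=0$ satisfies the constrained optimality conditions of Subsection A.5 for every $\lambda>0$. It is the unique minimizer by strong convexity, and its hinge risk is $1$. ∎
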